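# An active set Newton algorithm with global rate $O(k^{-3})$ for smooth convex bound constrained optimization, and the cost of accurate identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-metric active set methods give a projected gradient step to the variables within a radius $\varrho$ of their bounds, and a Newton step to the others. We determine how the dimension-free global rate depends on this radius, for convex objectives with Lipschitz first and third derivatives and an initial level set of given $\ell_1$-radius. If $\varrho$ is the $p$th power of the smallest KKT residual found so far, $0<p\le 1$, then the best possible rate for the function values is $k^{-(2+p)/(2-p)}$. A new feasible algorithm attains it with two gradients and one reduced linear system per iteration, without momentum. For $p=1$ the rate is $O(k^{-3})$, and no smaller radius improves it. The square root used for accurate identification permits only $k^{-5/3}$.

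*Keywords:* active set, bound constraints, Newton method, identification function, global rate

*MSC 2020:* 90C25, 90C53, 90C06, 90C60

## 1. Introduction

We consider the problem

$$\min_{l\le x\le u} f(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and convex, $l\in\mathbb R^n$ and $l<u$. Components of $u$ may be infinite.

The two-metric methods of Bertsekas [3] and Gafni and Bertsekas [8] apply Newton's method only to the variables that are not close to a bound. Sun, He, Wang and Zhou [19] decide closeness by the accurate identification technique of Facchinei, Fischer and Kanzow [7]. Their algorithm AASN takes the square root of a KKT residual as the radius. They also test a logarithmic radius and two cheaper estimates, and find that all of them work well.

This comparison raises a theoretical question. *How does the identification function affect the global rate of convergence, and which radius is best?* For large scale problems, the answer should not depend on $n$.

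Complexity bounds for two-metric Newton methods have been obtained for nonconvex objectives [17], [21]. For convex objectives, we know of no dimension-free bound for these methods that improves on the rate $O(k^{-2})$ of accelerated gradient projection [2].

Regularized Newton methods converge like $O(k^{-2})$ when the Hessian is Lipschitz [12], and like $O(k^{-3})$ when the third derivative is Lipschitz [6]. Acceleration gives $O(k^{-7/2})$ [13]. In the presence of bounds, however, the methods of [6] and [13] need the full Hessian and solve a bound constrained subproblem at every step. For quadratic $f$, this subproblem is of the same type as (1.1).

Interior point methods use only linear systems, but their iteration bounds contain the factor $\sqrt n$ [16], or $n^{1/3}$ for M-matrices [20].

The closest dimension-free results concern $\ell_2$–$\ell_1$ matrix games. Up to logarithmic factors, accuracy $\varepsilon$ costs $\varepsilon^{-2/3}$ linear systems by ball acceleration [4], or as many matrix-vector products by the method of [10]; see also [11]. For consistent least squares problems on a simplex this corresponds to the rate $k^{-3}$. The pairing of an $\ell_1$-radius with Euclidean smoothness, which we use, belongs to the nonstandard settings of Guzmán [9]. We make no claim about first order oracle complexity in those settings.

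In this paper we answer the question above. Suppose that the first and third derivatives of $f$ have Lipschitz constants $L$ and $L_3$, and that the initial level set has $\ell_1$-radius $R$. Given these constants, a two-metric method whose radius is of the order of the residual satisfies

$$f(x^k)-\min_{l\le x\le u}f\le C\,\frac{LR^2+L_3R^4}{k^3},$$

with an absolute constant $C$. It solves one linear system in the free variables per iteration, and no constrained subproblem. More generally, a radius equal to the $p$th power of the smallest residual so far, $0<p\le1$, permits exactly the exponent $(2+p)/(2-p)$. The lower bounds apply to AASN itself. The upper bounds are for a new algorithm, in which the regularization fades gradually with the distance from the bounds.

The construction uses several known tools: Bregman proximal steps [5] and their hybrid inexact form [18], kernels with logarithmic and quadratic parts [1], damped Newton steps [16], and Nesterov's bound on the third derivative of a convex function [15], as used in [6]. Our contribution is to combine them in a two-metric step and to find the sharp dependence on the radius.

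Section 2 gives the assumptions and the class of methods. Section 3 constructs the algorithm, and Section 4 proves its rate. Lower bounds follow in Section 5, and Section 6 compares identification functions.

Superscripts count iterations. For an index set $F$, $w_F$ is a subvector and $H_F$ a principal submatrix. We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_M=(d^\top Md)^{1/2}$.

## 2. Problem formulation and preliminaries

Let $\Omega=\{x:l\le x\le u\}$, let $P$ be the projection onto $\Omega$, and let $x^0\in\Omega$ be the starting point. The KKT residual is

$$r(x)=\|x-P(x-\nabla f(x))\|.$$

The algorithm has a parameter $p\in(0,1]$.

**Assumption 1.** Problem (1.1) has a solution $\bar x$, and $\|x-\bar x\|_1\le R$ for every $x\in\Omega$ with $f(x)\le f(x^0)$.

We put $\bar f=f(\bar x)$ and $Q=\max\{1,R^2\}$.

**Assumption 2.** The function $f$ is twice continuously differentiable, $0\preceq\nabla^2f\preceq I$ on $\mathbb R^n$, and one of the following holds:

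(a) the third derivative of $f$ exists and is $1$-Lipschitz in the Euclidean operator norm;

(b) $p\le2/3$ and $\nabla^2f$ is $1$-Lipschitz.

The unit constants can be obtained by scaling $f$. Every quadratic function satisfies (a).

Our lower bounds use only one property of two-metric methods: a variable that has never left the neighbourhood of its bound advances by at most a gradient step.

**Definition 2.1.** Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. For a sequence $\{z^k\}\subset\Omega$, put $\hat r_k=\min_{j\le k}r(z^j)$. The sequence *respects* $\psi$ if, for all $i$ and $k$,

$$z_i^j-l_i\le\psi(\hat r_j)\ \text{ for all } j\le k\quad\Longrightarrow\quad z_i^{k+1}\le\max_{j\le k}z_i^j+|\nabla f_i(z^k)|.\tag{2.1}$$

The other variables may be updated in any way, including exact minimization. A sequence that respects $\psi$ also respects every smaller function.

AASN uses the radius $\min\{\varsigma,\|\Phi\|^{1/2}\}$, where $\varsigma>0$ is fixed. With the multipliers of [19, Algorithm 3.2], $\|\Phi\|$ is the norm of the vector obtained from $\nabla f(x)$ by deleting the components that have the correct sign at an active bound. Hence $\|\Phi\|\ge r(x)$. By [19, (3.8)], a variable within the radius moves by $\alpha[P(x-\nabla f(x))-x]_i$ with $\alpha\le1$. Therefore AASN respects $\psi(t)=\min\{\varsigma,\sqrt t\}$.

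## 3. Framework of the new algorithm

### 3.1. The search directions

Fix $\sigma\in(0,1]$ and set

$$\varrho=\sigma^p,\qquad \tau=\sigma/20,\qquad \kappa=2+\varrho.\tag{3.1}$$

Note that $\tau\le\varrho/20$. For $x\in\mathbb R^n$ let

$$m_i(x)=\max\{\varrho,\ \min\{x_i-l_i,\,u_i-x_i\}\}.$$

Define $h(x)=\sum_ih_i(x_i)$ by $h_i(l_i)=h_i'(l_i)=0$ and

$$h_i''(x_i)=\varrho+\frac{2\varrho^2}{m_i(x)^2}.\tag{3.2}$$

Each $h_i'$ is an explicit piecewise rational function. Since $\varrho\le h_i''\le\kappa\le3$, the map $\nabla h$ is a bijection of $\mathbb R^n$. Let

$$D(z,v)=h(z)-h(v)-\nabla h(v)^\top(z-v).$$

The second term of (3.2) has integral at most $8\varrho$ over $[l_i,u_i]$. From $D(z,x)=\sum_i\int_{x_i}^{z_i}(z_i-t)h_i''(t)\,dt$ we therefore obtain

$$D(z,x)\le8\varrho\|z-x\|_1+\tfrac12\varrho\|z-x\|^2\qquad(z,x\in\Omega).\tag{3.3}$$

Thus $h$ has enough curvature near the bounds to dominate that of $f$, while its Bregman distance is only of order $\varrho$.

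An iteration starts from a point $x\in\Omega$ and a vector $w\in\mathbb R^n$. It decreases the function

$$\varphi(z)=f(z)+h(z)-w^\top z.$$

The active and free index sets are

$$A=\{i:\min\{x_i-l_i,u_i-x_i\}\le\varrho\},\qquad F=\{1,\dots,n\}\setminus A.$$

Write $H=\nabla^2f(x)$, $\Lambda=\nabla^2h(x)$, $B=H+\Lambda$ and $\|\cdot\|_*=\|\cdot\|_{\Lambda^{-1}}$. Observe that $\Lambda_{ii}=\kappa$ for $i\in A$.

The free variables take a damped Newton step:

$$B_Fd_F=-\nabla\varphi_F(x),\quad d_A=0,\quad \alpha=\frac{\tau}{\max\{\tau,\|d\|_B\}},\quad a=\alpha d,\quad y=x+a.\tag{3.4}$$

The active variables then take a projected gradient step:

$$b_A=\big[P(y-\kappa^{-1}\nabla\varphi(y))-y\big]_A,\quad b_F=0,\quad x^+=y+b.\tag{3.5}$$

Put $E=(\|a\|_B^2+\kappa\|b\|^2)^{1/2}$. If $E\ge\tau$, the iteration is called *long*, and $w^+=w$. Otherwise it is called *short*, and

$$w_F^+=w_F-\nabla f_F(y),\qquad w_A^+=\nabla h_A(x)+\kappa b_A.\tag{3.6}$$

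The only part of the Hessian needed in these formulas is $H_F$.

**Lemma 3.1.** *Let Assumption 2 hold, and let $s\in\mathbb R^n$.*

(i) *If $\|s\|_\Lambda\le\varrho/10$, then $|s_i|\le m_i(x)/14$ and $|h_i''(x_i+s_i)-\Lambda_{ii}|\le\Lambda_{ii}/6$ for all $i$. Moreover,*
$$\|\nabla h(x+s)-\nabla h(x)-\Lambda s\|_*\le\|s\|_\Lambda/6.$$

(ii) *If $\|s\|_B\le\tau$, then*
$$\|\nabla f(x+s)-\nabla f(x)-Hs\|_*\le\|s\|_B/40.$$

*Proof.* (i) We have $2\varrho^2s_i^2/m_i(x)^2\le\varrho^2/100$, which gives the first bound. The second follows because $m_i$ is $1$-Lipschitz in $x_i$, $(14/13)^2<7/6$ and $(14/15)^2>5/6$. Integration along the segment gives the third.

(ii) Denote the remainder by $e$. We use $\|s\|^2\le\|s\|_B^2/\varrho$ and $\|e\|_*\le\|e\|/\sqrt\varrho$.

In case (b), $\|e\|\le\|s\|^2/2$ and $\sigma\le\varrho^{3/2}$. Hence
$$\|e\|_*\le\frac{\tau}{2\varrho^{3/2}}\|s\|_B\le\frac{\|s\|_B}{40}.$$

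In case (a), for a unit vector $z$ and $t>0$, convexity gives
$$0\le s^\top\nabla^2f(x\pm tz)s\le s^\top Hs\pm t\,\nabla^3f(x)[z,s,s]+\tfrac12t^2\|s\|^2.$$
With $t=\sqrt{2\varrho}$ we get $|\nabla^3f(x)[z,s,s]|\le\|s\|_B^2/\sqrt{2\varrho}$. Taylor's formula now yields
$$\|e\|_*\le\frac{\|s\|_B^2}{2\sqrt2\,\varrho}+\frac{\|s\|_B^3}{6\varrho^2}\le\Big(\frac1{40\sqrt2}+\frac1{2400}\Big)\|s\|_B\le\frac{\|s\|_B}{40}.\qquad\square$$

**Lemma 3.2.** *Under Assumption 2, the points $y$ and $x^+$ are feasible, $\varphi(y)\le\varphi(x)$, and*

$$\varphi(x^+)\le\varphi(x)-E^2/4.\tag{3.7}$$

*Proof.* We have $\|a\|_\Lambda\le\|a\|_B\le\tau$. For $i\in F$, the number $m_i(x)$ is the distance from $x_i$ to the nearer bound. So $y\in\Omega$ by Lemma 3.1(i), and $x^+\in\Omega$ by (3.5).

By Lemma 3.1,
$$\|\nabla\varphi(x+ta)-\nabla\varphi(x)-tBa\|_*\le t\|a\|_B/5\qquad(0\le t\le1).$$
Also $\nabla\varphi(x)^\top a=-\alpha\|d\|_B^2\le-\|a\|_B^2$. Integrating, we find
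$$\varphi(y)-\varphi(x)\le\big(-1+\tfrac12+\tfrac1{10}\big)\|a\|_B^2=-\tfrac25\|a\|_B^2.$$

The projection in (3.5) gives $\nabla\varphi(y)^\top b\le-\kappa\|b\|^2$. Since $\nabla\varphi$ is $(1+\kappa)$-Lipschitz and $\kappa\ge2$,
$$\varphi(x^+)-\varphi(y)\le-\tfrac12(\kappa-1)\|b\|^2\le-\tfrac14\kappa\|b\|^2.$$
Adding the two estimates proves (3.7). $\square$

### 3.2. The graded active set Newton algorithm

**Algorithm 3.3 (GASN)**

*Step 0.* Choose $p\in(0,1]$ and $x^0\in\Omega$. Set $x^1=P(x^0-\nabla f(x^0))$, $k=1$ and $\sigma=1$.

*Step 1.* Define $\varrho,\tau,\kappa,h$ by (3.1) and (3.2). Set $N=\lceil\sqrt\varrho/\sigma\rceil$ and $w=\nabla h(x^k)$.

*Step 2.* Repeat $N$ times: perform the iteration of Section 3.1 from $(x^k,w)$, and set $y^k=y$, $x^{k+1}=x^+$, $w:=w^+$, $k:=k+1$.

*Step 3.* If

$$f(x^{k-N})-f(x^k)\le N\tau^2/8,\tag{3.8}$$

set $\sigma:=\sigma/2$. In either case, return to Step 1.

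One pass through Steps 1–3 is called a *cycle*.

## 4. Global convergence analysis

Assumptions 1 and 2 hold throughout this section. Define $v$ and $v^+$ by $\nabla h(v)=w$ and $\nabla h(v^+)=w^+$. These points need not be feasible and are not computed. Put

$$\Psi=f(x)+D(x,v),\qquad\Psi^+=f(x^+)+D(x^+,v^+),\qquad\Delta=\Psi-\Psi^+.$$

The functions $\varphi$ and $f+D(\cdot,v)$ differ by a constant.

**Lemma 4.1.** *A long iteration satisfies $\Delta\ge\tau^2/4$. A short iteration satisfies*

$$\Delta\ge E^2/5+D(x^+,v),\tag{4.1}$$

$$\Psi^+-\bar f\le D(\bar x,v)-D(\bar x,v^+)+2\Delta,\tag{4.2}$$

$$r(x^+)^2\le12\Delta.\tag{4.3}$$

*Proof.* In a long iteration $v^+=v$, and the claim follows from (3.7).

Consider a short iteration. Then $\alpha=1$, and $c=a+b$ satisfies $\|c\|_\Lambda\le E<\varrho/20$. Let $e$ equal $\nabla f(y)-\nabla f(x)-Ha$ on $F$ and zero on $A$. Lemma 3.1(ii) gives $\|e\|_*\le E/40$. By (3.4) and (3.6),

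$$w^+=\nabla h(x)+\Lambda c-e.\tag{4.4}$$

We first show that $\|v^+-x\|_\Lambda\le\varrho/10$. Otherwise, some $z$ on the segment $[x,v^+]$ has $\|z-x\|_\Lambda=\varrho/10$. Since each $h_i'$ is increasing, Lemma 3.1(i) gives
$$\|w^+-\nabla h(x)\|_*\ge\|\nabla h(z)-\nabla h(x)\|_*\ge\varrho/12.$$
This contradicts (4.4), by which the left side is at most $41E/40<\varrho/12$.

It follows that $\nabla^2h\succeq\frac56\Lambda$ on the segment $[x^+,v^+]$. The vector $q=\nabla h(x^+)-w^+$ satisfies $\|q\|_*\le E/6+E/40\le E/5$. Hence

$$D(x^+,v^+)\le q^\top(x^+-v^+)\le\tfrac65\|q\|_*^2\le E^2/20.\tag{4.5}$$

Inequality (3.7) says that $f(x^+)+D(x^+,v)\le\Psi-E^2/4$. Together with (4.5), this proves (4.1).

Next define $\nu$ by $\nu_F=0$ and $\nu_A=-\nabla\varphi_A(y)-\kappa b_A$. By (3.5), $\nu$ lies in the normal cone of $\Omega$ at $x^+$. Since $y_A=x_A$, formula (3.6) reads

$$w-w^+=\nabla f(y)+\nu.\tag{4.6}$$

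Convexity and $\nabla^2f\preceq I$ give
$$f(x^+)-\bar f\le\nabla f(y)^\top(x^+-\bar x)+\tfrac12\|b\|^2\le(w-w^+)^\top(x^+-\bar x)+E^2/4.$$
By the definition of $D$,
$$(w-w^+)^\top(x^+-\bar x)=D(\bar x,v)-D(\bar x,v^+)+D(x^+,v^+)-D(x^+,v).$$
Using (4.5) twice, we obtain
$$\Psi^+-\bar f\le D(\bar x,v)-D(\bar x,v^+)+\tfrac7{20}E^2.$$
Now (4.2) follows from (4.1).

Finally, $x^+=P(x^++\nu)$ and $P$ is nonexpansive. By (4.6),
$$r(x^+)\le\|\nabla f(x^+)+\nu\|\le\|w-\nabla h(x^+)\|+\|q\|+\|b\|.$$
As $h$ is convex with $3$-Lipschitz gradient, $\|w-\nabla h(x^+)\|^2\le6D(x^+,v)$. Moreover,
$$\|q\|+\|b\|\le\big(\sqrt3/5+1/\sqrt2\big)E\le1.06E.$$
The Cauchy–Schwarz inequality and (4.1) give $r(x^+)^2\le(6+5\cdot1.06^2)\Delta\le12\Delta$. $\square$

**Lemma 4.2.** *Let a cycle start at $x'$ and end at $x''$. Every point $x^k$ or $y^k$ of the cycle has function value at most $f(x')$. If the cycle satisfies (3.8), then*

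$$f(x'')-\bar f\le18\,Q\,\sigma^{1+p/2},\tag{4.7}$$

*and it produces an iterate with residual at most $\sigma/2$.*

*Proof.* At the start of the cycle, $v=x'$ and $\Psi=f(x')$. By Lemma 4.1, $\Psi$ does not increase during the cycle. By Lemma 3.2 and $D\ge0$, each of $f(x)$, $f(y)$ and $f(x^+)$ is at most $\Psi$. This proves the first assertion. In particular, all iterates lie in the level set of Assumption 1.

Suppose that (3.8) holds. The final value of $\Psi$ is at least $f(x'')$, so the decreases $\Delta$ sum to at most $N\tau^2/8$. Hence at most $N/2$ iterations are long, and at least $N/2$ are short.

The point $v$ changes only in short iterations. Summing (4.2) over them, and using $\Psi^+\ge f(x'')$, gives
$$\tfrac12N\big(f(x'')-\bar f\big)\le D(\bar x,x')+N\tau^2/4.$$
By (3.3) and Assumption 1,
$$f(x'')-\bar f\le\frac{\varrho\,(16R+R^2)}{N}+\frac{\sigma^2}{800}.$$
Both $\varrho/N$ and $\sigma^2$ are at most $\sigma^{1+p/2}$, so (4.7) follows.

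Some short iteration has $\Delta\le\tau^2/4$. For this iteration, (4.3) gives $r(x^+)\le\sqrt3\,\tau<\sigma/2$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold, and let $C_0=6\cdot10^5$. Then GASN generates feasible points, and for every $k\ge1$,*

$$\max\{f(x^k),f(y^k)\}-\bar f\le51\,Q\left(\frac{C_0Q}{k}\right)^{\frac{2+p}{2-p}}.\tag{4.8}$$

*If $x^0$ is a vertex of $\Omega$, the linear system of iteration $k$ has at most $4Rk^{2p/(2-p)}$ unknowns.*

*Proof.* Call the cycles with a given value of $\sigma$ a *level*. At the start of level $\sigma$, and hence throughout it,

$$f-\bar f\le51\,Q\,\sigma^{1+p/2}.\tag{4.9}$$

For $\sigma=1$ this follows from the standard gradient projection estimate $f(x^1)-\bar f\le\frac12\|x^0-\bar x\|^2$; see [2]. For $\sigma<1$ it follows from (4.7) at level $2\sigma$, since $18\cdot2^{3/2}<51$.

A cycle that violates (3.8) decreases $f$ by more than $N\sigma^2/3200$. By (4.9), such cycles contain at most $163200\,Q\sigma^{p/2-1}$ iterations of the level in total. The level ends with one cycle that satisfies (3.8), and this has $N\le2\sigma^{p/2-1}$ iterations.

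These bounds grow from level to level by the factor $2^{1-p/2}\ge\sqrt2$. If iteration $k$ belongs to level $\sigma$, summation therefore gives
$$k\le C_0Q\sigma^{p/2-1},\qquad\text{that is,}\qquad\sigma\le(C_0Q/k)^{2/(2-p)}.$$
Substitution in (4.9) proves (4.8).

If $x^0$ is a vertex, every $i\in F$ satisfies $|x_i^k-x_i^0|>\varrho$. Thus $|F|\le2R/\varrho$. If $\sigma<1$, the preceding level contained a full cycle, so $k\ge(2\sigma)^{p/2-1}$. Hence $1/\varrho\le2k^{2p/(2-p)}$, and this also holds for $\sigma=1$. $\square$

The algorithm does not use $R$. When $R$ is known, scaling gives the bound stated in the introduction.

**Corollary 4.4.** *Let $f$ be convex on $\mathbb R^n$, with $L$-Lipschitz gradient and $L_3$-Lipschitz third derivative. Let Assumption 1 hold, with $L,R>0$. Apply GASN with $p=1$ to $z\mapsto f(Rz)/(LR^2+L_3R^4)$ on $\Omega/R$. Then, in the original variables,*

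$$f(x^k)-\bar f\le C\,\frac{LR^2+L_3R^4}{k^3},$$

*where $C$ is an absolute constant. For convex quadratic $f$, one may take $L_3=0$.*

*Proof.* The scaled problem satisfies Assumption 2(a), and Assumption 1 with radius $1$. Apply Theorem 4.3. $\square$

For example, consider $\min g(\xi)+\gamma\|\xi\|_1$, where $\gamma>0$ and $g\ge0$ is a least squares or logistic loss. Splitting $\xi$ into positive and negative parts gives a problem of the form (1.1). Started from the origin, it satisfies Assumption 1 with $R=2g(0)/\gamma$.

## 5. The lower bound analysis

We first check that GASN belongs to the class defined in Section 2.

**Lemma 5.1.** *Under Assumptions 1 and 2, the sequence $x^0,x^1,y^1,x^2,y^2,\dots$ generated by GASN respects $\psi(t)=\min\{1,t^p\}$. Moreover, the radius of each iteration is at least $\psi(\hat r)$, where $\hat r$ is the smallest residual found so far.*

*Proof.* If $\sigma=1$, then $\varrho=1$. If $\sigma<1$, Lemma 4.2 at level $2\sigma$ gives $\hat r\le\sigma$. This proves the last assertion.

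The step from $x^0$ to $x^1$ clearly satisfies (2.1). At a later step, suppose that index $i$ satisfies the premise of (2.1). Then $x_i\le l_i+\varrho$ at every iteration of the current cycle so far. Hence $i\in A$, and the Newton steps of the cycle leave $x_i$ unchanged.

On $(-\infty,l_i+\varrho]$ the function $h_i'$ is affine with slope $\kappa$. So each earlier short iteration of the cycle has set $w_i^+=h_i'(x_i^+)$, by (3.6). Consequently $v_i$ is a value that $x_i$ has already taken in the cycle. Formula (3.5) then says that $x_i^+$ is the projection of $v_i-\nabla f_i(y)/\kappa$ onto $[l_i,u_i]$. Thus $x_i^+\le v_i+|\nabla f_i(y)|$, as required. $\square$

**Theorem 5.2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $k\ge1$. In each case below there is a strictly convex quadratic problem with starting point $z^0=0$, satisfying Assumption 2 and Assumption 1 with $R=1$, on which every sequence that respects $\psi$ obeys the stated bound.*

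(i) *If a positive integer $n$ satisfies*

$$\psi\Big(\frac1{4k\sqrt n}\Big)\ge\frac1{2n},\tag{5.1}$$

*then, for a problem on $[0,1]^n$,*
$$f(z^k)-\bar f\ge\frac1{16kn}.$$

(ii) *For every $\psi$, including $\psi=0$, and a problem with $k+1$ variables,*
$$f(z^k)-\bar f\ge\frac1{8(k+1)^3}.$$

*Proof.* (i) Take
$$f(x)=\frac1{4k}\sum_{i=1}^n\Big(x_i-\frac1n\Big)^2.$$
The initial level set lies in the Euclidean ball of radius $n^{-1/2}$ about $\bar x$, so $R=1$ is admissible.

We show by induction that $z_i^j\le j/(2kn)$ for all $i$ and all $j\le k$. Suppose this holds up to some $j<k$. At each of $z^0,\dots,z^j$, all components lie in $[0,1/(2n)]$, and
$$\frac1{4kn}\le-\nabla f_i\le\frac1{2kn}.$$
The unit gradient step is feasible at these points, so their residuals are at least $1/(4k\sqrt n)$. By (5.1), the premise of (2.1) holds for every $i$. Hence $z_i^{j+1}\le(j+1)/(2kn)$, which completes the induction.

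In particular $z_i^k\le1/(2n)$ for all $i$, and the bound follows.

(ii) We use Nesterov's chain construction [14]. Let $n=k+1$, $\Omega=[0,1/n]^n$ and
$$f(x)=\frac18\Big[\Big(x_1-\frac1n\Big)^2+\sum_{i=2}^n(x_i-x_{i-1})^2\Big].$$
Then $0\prec\nabla^2f\preceq I$ and $\bar f=0$, and $\Omega$ has $\ell_1$-diameter $1$.

If $z_i^j=0$ for all $i>j$, then $\nabla f_i(z^j)=0$ for all $i>j+1$. By (2.1) and induction, $z_i^j=0$ whenever $i>j$. Thus $z_n^k=0$, and the $n$ differences appearing in $f(z^k)$ sum to $-1/n$. The Cauchy–Schwarz inequality gives $f(z^k)\ge1/(8n^3)$. $\square$

## 6. Comparison of identification functions

Consider the problems of all dimensions that satisfy Assumption 2(a) and Assumption 1 with $R=1$. Let $\mathcal E_\psi(k)$ be the infimum, over all methods whose sequences respect $\psi$, of the worst-case error $f(z^k)-\bar f$ on these problems.

**Theorem 6.1.** (i) *Let $\psi(t)=\min\{\varsigma,t^p\}$, with $\varsigma\in(0,1]$ fixed. Then*

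$$\mathcal E_\psi(k)=\begin{cases}\Theta\big(k^{-(2+p)/(2-p)}\big)&\text{if }0<p\le1,\\[2pt] \Theta\big(k^{-3}\big)&\text{if }p\ge1.\end{cases}$$

(ii) *If $\psi(t)=-1/\log t$ for small $t>0$, then $\mathcal E_\psi(k)\ge c/(k\log k)$ for some $c>0$ and all large $k$.*

(iii) *If $\psi(t)/t\to\infty$ as $t\downarrow0$, then $k^3\mathcal E_\psi(k)\to\infty$.*

*Proof.* (i) The upper bounds follow from Theorem 4.3 and Lemma 5.1, applied with the parameter $\min\{p,1\}$. For $p\le1$, condition (5.1) holds with
$$n=\big\lceil\max\{1/\varsigma,\ (4k)^{2p/(2-p)}\}\big\rceil,$$
so Theorem 5.2(i) gives the lower bound. For $p\ge1$, use Theorem 5.2(ii).

(ii) For large $k$, condition (5.1) holds with $n=\lceil\log4k\rceil$.

(iii) Fix $\eta>0$. Put $n=\lceil\eta k^2\rceil$ and $t=1/(4k\sqrt n)$. Then $1/(2n)\le2t/\sqrt\eta$, so (5.1) holds for large $k$. Hence $\liminf k^3\mathcal E_\psi(k)\ge1/(16\eta)$, and $\eta$ is arbitrary. $\square$

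The growth condition in (iii) is the mechanism by which the functions of [7] detect degenerate bounds. A radius with this property therefore cannot give the optimal rate, as long as it also decides which variables are confined to gradient steps.

| Radius for a small residual $t$ | Best worst-case error | Unknowns in the GASN system, from a vertex |
|---|---|---|
| $-1/\log t$ | at least $c/(k\log k)$ | – |
| $t^{1/2}$ | $\Theta(k^{-5/3})$ | $O(k^{2/3})$ |
| $t^{2/3}$ | $\Theta(k^{-2})$ | $O(k)$ |
| $t$ | $\Theta(k^{-3})$ | $O(k^2)$ |

*Table 1. The effect of the identification function.*

By Section 2, the lower bound in the second row applies to AASN with any fixed $\varsigma\in(0,1/3)$.

**Remark 6.2.** Accelerated gradient projection [2] does not attain the rate $k^{-3}$ on this class. Take $f(x)=cx$ on $[0,1]$, with $x^0=1$ and $c=1/(k(k+1))$. With unit step size and momentum coefficients in $[0,1]$, step $j$ has length at most $jc$. The error after $k$ steps is therefore at least $1/(2k(k+1))$.

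**Remark 6.3.** The gradient steps also limit the local rate of AASN. For $f(x)=x^2/4$ on $[0,1]$ and $0<x^0\le\varsigma<1/3$, the variable is always classified as active and the unit step is accepted. Hence $x^{k+1}=x^k/2$, although the strong second order sufficient condition holds. Thus the superlinear convergence asserted in [19, Theorem 5.2] can fail without strict complementarity. We have not used that theorem.

## 7. Conclusions

For smooth convex problems whose initial level set has bounded $\ell_1$-radius, the identification radius determines the best dimension-free rate of a two-metric method. The $p$th power of the smallest residual so far gives the exponent $(2+p)/(2-p)$ for $p\le1$. The largest possible exponent is $3$, and it is attained with one reduced linear system per iteration.

These are worst-case results. The constants are large and have not been optimized, and we report no numerical tests. The $\ell_1$-radius can exceed the Euclidean radius by a factor $\sqrt n$, so the bounds are most useful when the problem itself controls the $\ell_1$-norm. We do not know whether the rate $k^{-3}$ can be attained without grading the regularization, for instance by AASN with a linear radius.
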